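# Combining Regression Models by ARMS: A Short Proof of the Risk Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

ARMS (adaptive regression by mixing with model screening) weights candidate regression estimators by normal likelihoods, each with its own estimated variance. Yuan and Yang stated a risk bound for its sequentially averaged version, assuming an iid design, Gaussian errors, uniformly bounded estimation errors, and variance estimates within constant factors of the truth. We give a short, self-contained proof under the same assumptions, with smaller constants. The proof follows the logarithm of one weight and bounds its increments using a single quartic polynomial. It needs no Hellinger distance and no imported lemma. It also establishes the stated coefficient of the penalty for combining, which the derivation in Yuan and Yang's manuscript reaches only within a factor of two.

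KEY WORDS: Adaptive regression by mixing; Kullback-Leibler divergence; Model combining; Model screening; Risk bound.

## 1 Introduction

When several regression models are plausible, one may average their estimates with data-driven weights. The method ARM of Yang (2001, 2003) fits the models on half of the data and weights them by their likelihoods on the other half. Yuan and Yang (2004) added a screening step and called the result ARMS. Their main theorem bounds the risk of the combined estimator by a multiple of the estimation errors of any one candidate, plus a price for combining and a price for screening.

Sequential mixing is well understood under the Kullback-Leibler loss (Barron (1987), Yang (2000), Catoni (2004)). For the squared loss, Juditsky, Rigollet and Tsybakov (2008) obtained sharp bounds for averaged exponential weights, and Høgsgaard, Rebeschini and Wegel (2026) removed the averaging when the loss is bounded. These squared-loss results use one sufficiently large temperature for all the candidates. In ARMS each candidate supplies its own variance, and the difficulty is to control the mean of a normal mixture with unequal variances.

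The proofs known to us follow Yang (2001). They factor a joint mixture density, pass from the Kullback-Leibler divergence to the Hellinger distance, and then apply a lemma relating that distance to means and variances. This is the route of Yuan and Yang (2004), and it is still used in He, Yang, Hu, Gao and Yang (2026, Proposition B.3). It raises two questions.

1. Can the Hellinger distance and the accompanying lemma be avoided?

2. Does the bound of Yuan and Yang hold with its stated constants? As explained in Section 4, their derivation gives twice the stated price for combining.

We answer both affirmatively, under the original assumptions of an iid design, Gaussian errors, and bounded estimation errors and variance ratios. The idea is that the logarithm of a fixed model's weight drifts upward whenever the combined estimator is much worse than that model. It starts at minus the logarithm of the number of models and can never exceed zero, so the total drift is limited.

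This telescoping is the classical mixture argument of the works above, written for a single weight. Our contribution is the direct bound on the drift in Lemma 1. Its proof inserts a test function into a divergence, as in Donsker and Varadhan (1975). Cerf and Gorny (2014) combined such a test function with symmetry to bound the divergence in the opposite direction. Comparing an exponential with a polynomial is a familiar device for martingales (e.g., Delyon (2009)), and lower bounds on the divergence in terms of means and variances are given by Nishiyama and Sason (2020). We have not seen the quartic used here, or Lemma 1, elsewhere. None of these results is needed in the proof.

Section 2 fixes the notation, and Section 3 states the risk bound. Section 4 compares the two proofs, and Section 5 concludes. The complete proof is in Section 6.

## 2 Problem setup

We observe

$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

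where $n=2N$, the $\mathbf X_i$ are iid with distribution $P_{\mathbf X}$, and the $\epsilon_i$ are iid $N(0,\sigma^2)$ and independent of the $\mathbf X_i$. The norm of $L_2(P_{\mathbf X})$ is written $\|\cdot\|$.

Let $\Gamma$ be a finite list of models, and let $Z^{(1)}$ consist of the first $N$ observations. From $Z^{(1)}$, each model $k\in\Gamma$ produces an estimate $\hat f_k$ of $f$ and an estimate $\hat\sigma_k^2$ of $\sigma^2$. The models need not be linear. An arbitrary screening rule, also based on $Z^{(1)}$, retains a nonempty subset $\Gamma_s\subseteq\Gamma$ of size $K_s$.

We write $\phi_{d,s}$ for the normal density with mean $d$ and variance $s$, and $\phi=\phi_{0,1}$. For a density $g$, put $D(\phi\,\|\,g)=\int\phi\log(\phi/g)$.

## 3 Combining models by ARMS

### 3.1 The estimator

For $k\in\Gamma_s$, start from $W_{k,N+1}=1/K_s$ and update by Bayes' rule:

$$W_{k,i+1}=\frac{W_{k,i}\,\phi_{\hat f_k(\mathbf X_i),\hat\sigma_k^2}(Y_i)}{\sum_{l\in\Gamma_s}W_{l,i}\,\phi_{\hat f_l(\mathbf X_i),\hat\sigma_l^2}(Y_i)},\qquad N<i\le n. \tag{1}$$

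The combined estimator is

$$\tilde f=\frac1N\sum_{i=N+1}^n\bar f_i,\qquad\text{where}\quad \bar f_i=\sum_{k\in\Gamma_s}W_{k,i}\hat f_k .$$

This is estimator (7) of Yuan and Yang (2004), the subject of their theorem. (The initial weight is printed there as $1/|\Gamma|$. Their proof uses $1/K_s$, as it must for the weights to sum to one.)

### 3.2 The risk bound

The two conditions below are those of Yuan and Yang.

**Condition 1:** For some constant $\tau>0$, almost surely $\|\hat f_k-f\|_\infty\le\sqrt\tau\,\sigma$ for all $k\in\Gamma$.

**Condition 2:** For some constants $0<\xi_1\le1\le\xi_2<\infty$, almost surely $\xi_1\le\hat\sigma_k^2/\sigma^2\le\xi_2$ for all $k\in\Gamma$.

Throughout, let

$$A=1+\xi_2+5\tau/2 .$$

**Theorem 1:** *In the setting of Section 2, under Conditions 1 and 2, every $j\in\Gamma$ satisfies*

$$E\|\tilde f-f\|^2\le\tau\sigma^2P(j\notin\Gamma_s)+A\left(\frac{2\sigma^2E\log K_s}{n}+\frac{E\|\hat f_j-f\|^2}{2\xi_1}+\frac{E(\hat\sigma_j^2-\sigma^2)^2}{2\xi_1\sigma^2}\right). \tag{2}$$

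For comparison, Theorem 1 of Yuan and Yang (2004) asserts under the same assumptions that

$$\begin{aligned}E\|\tilde f-f\|^2\le{}&\tau\sigma^2P(j\notin\Gamma_s)\\&+\left(1+\xi_2+\frac{9\tau}2\right)\left(\frac{2\sigma^2E\log K_s}{n}+\frac{E\|\hat f_j-f\|^2}{\xi_1}+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma_j^2-\sigma^2)^2\right),\end{aligned} \tag{3}$$

where, with $h=1-1/\xi_2\in[0,1)$,

$$C(\xi_1,\xi_2)=\frac{1/\xi_2-1+\log\xi_2}{\xi_1^2(1/\xi_2-1)^2}=\frac1{\xi_1^2}\left(\frac12+\frac h3+\frac{h^2}4+\cdots\right)\ge\frac1{2\xi_1}.$$

(At $\xi_2=1$ the ratio is read as its limit.) Hence (2) implies (3) term by term. Their second assertion is the special case in which $j$ minimizes $E\|\hat f_j-f\|^2$ and $K_s\le K_0$ for a constant $K_0$, so that $E\log K_s\le\log K_0$.

### 3.3 The mean of a normal mixture

Theorem 1 rests on one inequality.

**Lemma 1:** *Let $g=\sum_kw_k\phi_{d_k,s_k}$ be a finite normal mixture with $d_k^2\le\tau$ and $0<s_k\le\xi_2$ for all $k$. Then its mean $\mu=\sum_kw_kd_k$ satisfies*

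$$\mu^2\le A\,D(\phi\,\|\,g).$$

The proof uses the test function $u(z)=(1-z)^2+z^4/2$. Since $u$ is a polynomial, its integral against $g$ involves only moments, and the unequal variances cause no trouble. The square supplies the mean and the second moment. The quartic term keeps $u$ away from zero, so that $\log u$ is easy to bound.

## 4 Comparison with the earlier proof

### 4.1 Which steps are removed?

The recursion (1) replaces the construction and factorization of joint densities. Lemma 1 replaces the comparison with the Hellinger distance, the appeal to Lemma 1 of Yang (2001), and the bound on the mixture variance needed to apply it. The auxiliary inequality for $x-1-\log x$, which produces $C(\xi_1,\xi_2)$, is not needed either.

Apart from normal moments and convexity, the new proof uses only

$$\log x\le x-1\quad(x>0)\qquad\text{and}\qquad e^{-v}\le1-v+v^2/2\quad(v\ge0).$$

### 4.2 The factor of two

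We refer here to the December 2004 manuscript of Yuan and Yang, which we have not compared with the journal version. In its Section 8.1, the inequality following the words "That is" comes from dividing the previous one by $n_2=n/2$. However, the term $\log K_s$ is divided by $n$. Once this is corrected, the argument yields (3) with $4\sigma^2E\log K_s/n$ in place of $2\sigma^2E\log K_s/n$.

A sharper Hellinger lemma would not repair this. To give (3), that argument needs

$$\mu^2\le B\int(\sqrt\phi-\sqrt g)^2\qquad\text{with}\quad B\le1+\xi_2+9\tau/2$$

for the mixtures in Lemma 1. For $g=\phi_{\mu,1}$ the integral equals $2(1-e^{-\mu^2/8})\le\mu^2/4$, which forces $B\ge4$. But $1+\xi_2+9\tau/2$ tends to 2 as $\xi_2\to1$ and $\tau\to0$.

For the same $g$ we have $D(\phi\,\|\,g)=\mu^2/2$. Thus Lemma 1 is sharp in this limit, and working directly with the divergence recovers the missing factor.

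## 5 Conclusion

For the sequentially averaged ARMS estimator, with an iid design, Gaussian errors and Conditions 1 and 2, we have shown the following.

- The risk bound follows from the drift of one log-weight and one polynomial inequality.
- The bound of Yuan and Yang holds with its stated constants. Moreover, $9\tau/2$ can be reduced to $5\tau/2$, and the coefficients of both estimation errors can be reduced to $1/(2\xi_1)$.

We do not claim that the constants in (2) are optimal. Like the original theorem, (2) does not cover the variant of ARMS that uses only the final weights.

## 6 Appendix

### 6.1 Proof of Lemma 1

Let $\epsilon\sim N(0,1)$. The polynomial $u(z)=(1-z)^2+z^4/2$ is positive, and

$$u(z)u(-z)=1-2z^2+2z^4+z^6+z^8/4\ \ge\ 1-2z^2+2z^4\ \ge\ e^{-2z^2}.$$

Since $\epsilon$ is symmetric, it follows that $E\log u(t\epsilon)\ge-t^2$ for every real $t$.

Put $b=\xi_2+\tau$. The density $\phi_{d,s}$ has second moment $d^2+s$ and fourth moment $d^4+6d^2s+3s^2\le3(d^2+s)^2$. So the second and fourth moments of $g$ are at most $b$ and $3b^2$. By $\log x\le x-1$,

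$$-t^2-D(\phi\,\|\,g)\le E\log\frac{u(t\epsilon)g(\epsilon)}{\phi(\epsilon)}\le\int u(ty)g(y)\,dy-1\le-2t\mu+bt^2+\tfrac32b^2t^4 .$$

Take $t=\mu/A$. As $b\le A$, we have $b^2t^2\le\mu^2\le\tau$, and therefore

$$D(\phi\,\|\,g)\ge2t\mu-\left(1+b+\tfrac32\tau\right)t^2=2t\mu-At^2=\mu^2/A.\qquad\blacksquare$$

### 6.2 Proof of Theorem 1

Dividing the responses, $f$, $\hat f_k$ and $\hat\sigma_k$ by $\sigma$ leaves the weights unchanged, so we may take $\sigma=1$. Condition on $Z^{(1)}$, and write $E_1$ for the conditional expectation, $d_k=\hat f_k-f$ and $s_k=\hat\sigma_k^2$.

If $j\notin\Gamma_s$, we use only that $\|\tilde f-f\|^2\le\tau$. This holds by Condition 1, because $\tilde f$ is a convex combination of the $\hat f_k$.

Now suppose $j\in\Gamma_s$. For $N<i\le n$, put

$$g_{k,i}=\phi_{d_k(\mathbf X_i),s_k},\qquad g_i=\sum_{k\in\Gamma_s}W_{k,i}\,g_{k,i}.$$

Then (1) reads $W_{j,i+1}=W_{j,i}\,g_{j,i}(\epsilon_i)/g_i(\epsilon_i)$. Both densities are determined by $\mathbf X_i$ and the earlier observations, of which $\epsilon_i$ is independent. Their logarithms at $\epsilon_i$ are bounded in absolute value by a constant times $1+\epsilon_i^2$, so all the expectations below are finite. Hence

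$$E_1\log W_{j,i+1}-E_1\log W_{j,i}=E_1D(\phi\,\|\,g_i)-E_1D(\phi\,\|\,g_{j,i}). \tag{4}$$

The mixture $g_i$ has mean $\bar f_i(\mathbf X_i)-f(\mathbf X_i)$, and $\mathbf X_i$ is independent of $\bar f_i$. By Lemma 1, the first term on the right of (4) is at least $E_1\|\bar f_i-f\|^2/A$. For the second term, $\log s_j\le s_j-1$ and $s_j\ge\xi_1$ give

$$E_1D(\phi\,\|\,g_{j,i})=\frac12\left(\log s_j+\frac{1+\|d_j\|^2}{s_j}-1\right)\le\frac{\|d_j\|^2+(s_j-1)^2}{2\xi_1}=:\Delta_j .$$

Sum (4) over $i$. The left side telescopes to at most $\log K_s$, since $W_{j,N+1}=1/K_s$ and $W_{j,n+1}\le1$. By convexity,

$$E_1\|\tilde f-f\|^2\le\frac1N\sum_{i=N+1}^nE_1\|\bar f_i-f\|^2\le A\left(\frac{\log K_s}{N}+\Delta_j\right).$$

The last expression is nonnegative, so in both cases

$$E_1\|\tilde f-f\|^2\le\tau I_{\{j\notin\Gamma_s\}}+A\left(\frac{2\log K_s}{n}+\Delta_j\right).$$

Taking the expectation over $Z^{(1)}$ and restoring the scale $\sigma$ gives (2). $\blacksquare$
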